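# Optimal Regret for Each Player in Decentralized Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system and its user act in turn, learn separately, and do not want quite the same things. Donahue, Immorlica, Jagadeesan, Lucier and Slivkins (2024) modeled such systems as Stackelberg games between two bandit learners, each measured against a $\gamma$-tolerant benchmark. For $K$ leader actions, $M$ follower actions and sufficiently large $\gamma$, they placed the larger of the two regrets between $\Omega(M^{1/3}T^{2/3})$ and $O((KM\log T)^{1/3}T^{2/3})$, leaving the dependence on $K$ open. We prove that, for every tolerance $\gamma\in(0,1]$ and every $T\ge KM$, the minimax value is

$$\Theta\Big((KM)^{1/3}T^{2/3}+\frac{KM}{\gamma^2}\log\Big(1+\frac{\gamma^2T}{KM}\Big)\Big).$$

We then show that only one player has to bear this cost. For fixed $\gamma$, the follower's regret can be reduced to $\tilde O(\sqrt{KMT})$ while the leader keeps its $T^{2/3}$ rate. The reverse is impossible, and we determine all achievable pairs of regrets up to logarithmic factors. We also extend the $T^{2/3}$ guarantee to followers who run UCB, and show that the optimal exponent is $3/4$ when the follower is only known to have square-root regret.

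## 1 Introduction

Deployed learning systems usually face a counterpart who is also learning. A recommender system experiments with slates while its user discovers which items they enjoy. A user experiments with prompts while a chatbot adjusts its replies. One side moves first, each side sees only its own feedback, and an outcome that pleases one may disappoint the other.

Donahue et al. (2024) formalized these interactions as *decentralized Stackelberg games*. They showed that the players cannot both approach their Stackelberg equilibrium payoffs, and they introduced $\gamma$-tolerant benchmarks that forgive small errors by the other player. Their main theorem gives each player regret $O((KM\log T)^{1/3}T^{2/3})$, provided that $\gamma$ is large enough and the follower stops making sizable errors after an initial period. Their lower bound is $\Omega(M^{1/3}T^{2/3})$, and they pose the gap in $K$ as an open problem. This paper asks: *exactly how much does decentralized learning cost, and which player has to pay?*

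Write $N=KM$ and

$$\Psi:=N^{1/3}T^{2/3}+\frac{N}{\gamma^2}\log\Big(1+\frac{\gamma^2T}{N}\Big).$$

Our results allow arbitrary utilities, and our leaders never observe the follower's actions.

- **Exact minimax regret:** The optimal value of the larger regret is $\Theta(\Psi)$, with universal constants (Theorem 4.4). This settles the dependence on $K$, removes the factor $(\log T)^{1/3}$, and removes the restriction on $\gamma$.
- **Square-root regret for the follower:** For fixed $\gamma$, the follower can have regret $\tilde O(\sqrt{NT})$ while the leader has regret $\tilde O(N^{1/3}T^{2/3})$ (Theorem 5.1). We also characterize the whole tradeoff between the players, which is asymmetric and has a jump (Corollary 5.2).
- **Broader classes of followers:** Our main leader algorithm recovers the earlier guarantee for every follower that it covered (Proposition 6.1). For fixed $\gamma$, a simpler leader achieves $\tilde O(T^{2/3})$ against UCB. It achieves $\tilde O(T^{3/4})$ against any follower with square-root anytime regret, and this exponent is optimal (Theorem 6.2).

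Two algorithmic ideas drive these results. The first is that the follower need not be accurate on all leader actions at once. It is enough to recheck, with growing precision, the actions that the leader keeps using. The second is that misalignment supplies its own remedy. If the leader cares which near-optimal response the follower picks, then the follower can send messages through the leader's rewards. If the leader does not care, no message is needed.

### 1.1 Related Work

The closest work is Donahue et al. (2024), whose bounds (their Sections 4.4 and 4.5) are, to our knowledge, the best previously known for these benchmarks. We take from them the model, the benchmarks, and the $2\times2$ game underlying Table 1. The idea of letting the leader wait for the follower is also theirs, and appears as well in Haghtalab et al. (2023). Their hard instances treat all risky leader actions identically. In contrast, ours hide an independent search problem behind each one. Related pessimistic benchmarks were studied under centralized sampling by Bai et al. (2021) and Gan et al. (2023).

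Other papers consider learning followers with different objectives. Kao et al. (2022) enlarge the leader's confidence bonus when rewards are shared. Yu and Chen (2024) do so in general-sum games with a UCB follower, and prove convergence guarantees that depend on reward gaps; our bounds do not depend on gaps. Lin and Chen (2024) show that an informed principal can lose the square root of the agent's average regret. The same mechanism underlies our $T^{3/4}$ lower bound.

We also borrow several bandit techniques. Our halving routine is a form of median elimination (Even-Dar et al., 2002; see also Karnin et al., 2013). Error bounds that hold at all accuracies at once, and doubling restarts, appear in Zhao et al. (2023). Bonuses of order $C/n$ are used against corruptions by Lykouris et al. (2018). Communicating through actions is a tool from multiplayer bandits (Boursier and Perchet, 2019), where collisions provide the channel. Our players must find a channel, and there may be none.

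## 2 Model and assumptions

An instance consists of action sets $\mathcal A,\mathcal B$ of sizes $K,M\ge2$ and mean rewards $v_1,v_2:\mathcal A\times\mathcal B\to[0,1]$. We call leader actions *rows* and follower actions *columns*. Throughout, $T\ge N=KM$ and $\gamma\in(0,1]$, and these parameters are known to both players. Logarithms are natural, and $\tilde O$ hides powers of $\log T$. Implicit constants are universal unless we say that $\gamma$ is fixed.

### 2.1 Interaction between players

In round $t\le T$, the leader (Player 1) pulls a row $a_t$. The follower (Player 2) sees it and picks a column $b_t$. Player $i$ then privately observes $v_i(a_t,b_t)$ plus independent $\mathcal N(0,1)$ noise.

Our upper bounds hold in the *strongly decentralized* game, where the leader never sees $b_t$. Our lower bounds hold even for a centralized learner that picks both actions and sees both rewards.

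### 2.2 Measuring regret

Let $w(a)=\max_b v_2(a,b)$, and call $\Delta(a,b)=w(a)-v_2(a,b)$ the follower's *error*. For $\epsilon\ge0$, define

$$\mathcal B_\epsilon(a)=\{b:\Delta(a,b)\le\epsilon\},\qquad V(\epsilon)=\max_a\min_{b\in\mathcal B_\epsilon(a)}v_1(a,b),$$

$$\mathcal A_\epsilon=\Big\{a:\max_{b\in\mathcal B_\epsilon(a)}v_1(a,b)\ge V(\epsilon)-\epsilon\Big\}.$$

The $\gamma$-tolerant benchmarks of Donahue et al. are

$$\beta_1=\inf_{0\le\epsilon\le\gamma}\big(V(\epsilon)+\epsilon\big),\qquad \beta_2=\inf_{0\le\epsilon\le\gamma}\Big(\min_{a\in\mathcal A_\epsilon}w(a)+\epsilon\Big).$$

The *loss* of a pair $(a,b)$ to Player $i$ is $\beta_i-v_i(a,b)$, which may be negative. Regret is expected total loss, and $R_i$ denotes the supremum of Player $i$'s regret over instances.

### 2.3 Assumptions on the follower's algorithm

Each condition below must hold for every instance and every leader algorithm. The first limits how often the follower errs.

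**Definition 2.1.** A follower is *$(\sigma,C)$-accurate* if the following holds with probability at least $1-K/T$. For every row $a$ and every $n$, at most $C/2+\sigma n/8$ of the first $n$ pulls of $a$ have error above $\sigma$.

The second permits arbitrary errors at scheduled times. Fix an integer $E$ and let $H=\lceil T/K\rceil$. Divide the successive pulls of each row into *epochs* $j=0,1,\dots$, where epoch $j$ has $2^jE$ *waiting* pulls followed by $2^jH$ *scored* pulls. Let $Z_{a,j}$ be the largest error among the scored pulls in epoch $j$ of row $a$, or $0$ if there are none.

**Definition 2.2.** A follower is *$(E,\rho)$-reliable* if

$$\int_\rho^1p(y)\,dy\le\rho,\qquad\text{where}\quad p(y)=\sup_{a,j}\,4^j\,\mathbb P\big[Z_{a,j}>\min(y,\gamma)\big].$$

The condition is vacuous for $\rho\ge1$. Section 6 compares these definitions with the earlier assumptions.

## 3 Regret must grow with both action sets

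Our first result shows that small regret for the leader forces large regret on the follower.

**Theorem 3.1.** *For any pair of algorithms and any $\delta\in(0,1/3]$,*

$$R_1\le\min\{2^{-15}N/\delta^2,\ \delta T/16\}\quad\Longrightarrow\quad R_2\ge\delta T/2.$$

| | column $0$ | column $\theta_a$, if any | other columns |
|---|---|---|---|
| safe row | $(\frac12,3\delta)$ | $(\frac12,3\delta)$ | $(\frac12,3\delta)$ |
| risky row $a$ | $(\frac12+\delta,\delta)$ | $(0,2\delta)$ | $(0,0)$ |

*Table 1: Mean rewards $(v_1,v_2)$. Each of the $K-1$ risky rows is either blocked by a hidden column $\theta_a\ne0$, or open, meaning that it has no such column.*

*Proof sketch.* If some row is open, the leader's benchmark requires playing column $0$ in risky rows. If every risky row is blocked, the follower's benchmark forbids this. To tell the cases apart, the players must locate the hidden column in most rows. This takes order $M/\delta^2$ rounds per row, each with constant loss to the leader. The full proof is in Appendix B.1. ∎

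Two further constructions give the rest of the lower bound (Appendix B.2).

**Theorem 3.2.** *Every pair of algorithms has $\max(R_1,R_2)=\Omega(\Psi)$ and $\min(R_1,R_2)\ge\sqrt{NT}/8$.*

## 4 Algorithms and matching regret bounds

### 4.1 Warmup Algorithm

We begin with a greedy leader that gives each row a fixed credit. The credit absorbs both the noise and the follower's errors.

**`CreditGreedy`$(C)$.** A row that has been pulled $n$ times, with total observed reward $S$, has index $(S+C)/n$. The index is $+\infty$ if $n=0$. In every round, pull a row of largest index.

**Theorem 4.1.** *Let $0<\sigma\le\gamma$ and $C\ge8\sigma^{-1}\log T$. Against any $(\sigma,C)$-accurate follower, `CreditGreedy`$(C)$ gives $R_1=O(\sigma T+KC)$ and $R_2=O(\sigma T+KC/\gamma)$.*

*Proof sketch.* The credit keeps some index above $V(\sigma)-\sigma/4$, so a row is pulled only while it earns nearly this much. For $\epsilon\ge\sigma$, a row outside $\mathcal A_\epsilon$ exhausts its credit within $O(C/\epsilon)$ pulls. See Appendix C.1. ∎

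### 4.2 Main Algorithm

To remove the logarithm, we let the follower explore so little that it may misjudge many rows. The difficulty is that the leader is drawn to exactly those rows where a misjudgment favors the leader. Both players therefore restart their estimates on any row that is used heavily.

**`EpochGreedy`$(E,C)$.** Use the epochs of Section 2.3. Suppose that the next pull of a row belongs to epoch $j$, and that this epoch has so far had $n$ scored pulls, with total observed reward $S$. The row's index is $(S+2^jC)/n$, or $+\infty$ if $n=0$. In every round, pull a row of largest index.

**Theorem 4.2.** *Against any $(E,\rho)$-reliable follower, `EpochGreedy`$(E,\gamma\Psi/K)$ gives*

$$\max(R_1,R_2)=O(\Psi+KE+\rho T).$$

*Proof sketch.* We do not condition on a single clean event. A failure at accuracy $\epsilon<\gamma$ costs only $O(\epsilon)$ per round, because the benchmarks are infima over $\epsilon$. We integrate this cost against its probability. At each accuracy only one row must keep a high index, so no union bound over rows arises. See Appendix C.2. ∎

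It remains to supply a follower.

**`EpochHalving`$(u)$.** The subroutine `Halve`$(u)$ starts with all columns. In step $m=1,2,\dots$, it plays each remaining column $um^5$ times and keeps the better half, rounded up, according to that step's averages. It stops when one column remains. Its length is $uL$, where $L\le4M\sum_m m^52^{-m}=O(M)$ is deterministic.

Set $E=uL$. In epoch $j$ of each row, the follower runs `Halve`$(2^ju)$ afresh during the waiting pulls. It plays the output during the scored pulls.

**Proposition 4.3.** *If $\gamma^2T\ge N$ and $u=\lceil64\Psi/N\rceil$, then `EpochHalving`$(u)$ is $(E,\Psi/T)$-reliable, and $KE=O(\Psi)$.*

The proof is in Appendix C.3. We can now state our main result.

**Theorem 4.4.** *For all $K,M\ge2$, $T\ge KM$ and $\gamma\in(0,1]$, the infimum of $\max(R_1,R_2)$ over pairs of algorithms is*

$$\Theta\Big((KM)^{1/3}T^{2/3}+\frac{KM}{\gamma^2}\log\Big(1+\frac{\gamma^2T}{KM}\Big)\Big).$$

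*The rate is the same in the strongly decentralized and centralized games.*

*Proof.* The lower bound is Theorem 3.2. If $\gamma^2T<N$, then $\Psi\ge T\log2$ and the upper bound is trivial. Otherwise, combine Theorem 4.2 with Proposition 4.3. ∎

In particular, the rate is $\Theta(N^{1/3}T^{2/3})$ once $\gamma\ge(N/T)^{1/3}\sqrt{\log(1+T/N)}$. Throughout the range $\gamma=\omega((N\log T/T)^{1/3})$ treated by Donahue et al., $\Psi$ is of strictly smaller order than their upper bound.

## 5 Faster Learning for One Player

Theorem 4.4 concerns the worse-off player. We now show that the other player can do polynomially better. The players first find a set of pairs that satisfy one of them, and then hand control to the other.

**`Handover`$(i,\eta)$.** The parameters are a player $i$ and an accuracy $\eta\in(0,\gamma]$. Let $\epsilon_\ell=2^{-\ell}$ and $n_\ell=\lceil8\epsilon_\ell^{-2}\log T\rceil$. Let $\ell_0$ be the least $\ell$ with $8\epsilon_\ell\le\eta$.

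Initially all pairs are *active*. The follower knows the active pairs, whereas the leader knows only which rows contain one. In a *sweep* at level $\ell$, each active row has $M$ *slots* of $n_\ell$ consecutive rounds. The follower assigns an active column to each slot, using each at least once. Each player records its own average reward, $\hat v_1(a,s)$ or $\hat v_2(a,s)$, in slot $s$ of row $a$. The leader makes *announcements* at one bit per round, by choosing between two fixed rows.

*Stage 1.* In phase $\ell=1,2,\dots$:

1. The players sweep at level $\ell$. The leader computes $\hat V=\max_a\min_s\hat v_1(a,s)$.
2. A slot is *acceptable* if $\hat v_1(a,s)\ge\hat V-2\epsilon_\ell$. A row is *kept* if it has an acceptable slot. A *channel* is a kept row together with two slots whose values $\hat v_1$ differ by more than $4\epsilon_\ell$. The leader announces the acceptable slots, and a channel if one exists.
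3. If $\ell\ge\ell_0$, and either $i=1$ or a channel exists, set $h=\ell$. Only the pairs occupying acceptable slots remain active, and Stage 2 begins.
4. Otherwise, only the kept rows remain active. In each, the follower retains the columns that occupy a slot whose $\hat v_2$ is within $2\epsilon_\ell$ of that row's largest.

*Stage 2.* In phase $\ell=h+1,h+2,\dots$:

1. The players sweep at level $\ell$. Player $i$ selects the slots whose $\hat v_i$ is within $2\epsilon_\ell$ of the largest over all rows. Only the pairs occupying these slots remain active.
2. If $i=1$, the leader announces the selection. If $i=2$, the follower sends $K$ bits listing the remaining rows. For each bit, the leader pulls the channel's row $n_h$ times while the follower plays one of the channel's two columns. The leader decodes to the nearer of the two averages recorded in phase $h$.

A player that observes something inconsistent with the protocol continues arbitrarily.

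**Theorem 5.1.** *In the strongly decentralized game:*

*(a) `Handover`$(2,\min\{\gamma,(N/T)^{1/3}\})$ gives*

$$R_1=\tilde O\big(N^{1/3}T^{2/3}+N/\gamma^2\big),\qquad R_2=\tilde O\big(\sqrt{NT}+N/\gamma^2\big).$$

*(b) For $r\in[\sqrt{NT},T]$, `Handover`$(1,\min\{\gamma,\sqrt{N/r}\})$ gives*

$$R_1=\tilde O\big(r+N/\gamma^2\big),\qquad R_2=\tilde O\big(T\sqrt{N/r}+N/\gamma^2\big).$$

*Proof sketch.* In Stage 1, the follower's loss shrinks as it would under single-agent elimination. The Stackelberg pair stays acceptable, so Player $i$ can reach its benchmark in Stage 2. If the handover is postponed for lack of a channel, then every remaining pair is already good for the leader, so continuing is harmless. See Appendix D. ∎

Together with Section 3, this determines what is achievable.

**Corollary 5.2.** *Fix $\gamma$. Up to constants and powers of $\log T$, the guarantees $R_1\le r_1$ and $R_2\le r_2$ are simultaneously achievable if and only if $r_1,r_2\ge\sqrt{NT}$ and*

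$$r_1\ge N^{1/3}T^{2/3}\qquad\text{or}\qquad r_1r_2^2\ge NT^2.$$

For example, the pair of rates $(T^{2/3},T^{1/2})$ is achievable, whereas a leader rate of $T^{1/2}$ forces a follower rate of $T^{3/4}$. Any reduction of the leader's exponent below $2/3$ makes the follower's exponent jump from $1/2$ to more than $2/3$.

## 6 Discussion of Assumptions on the Follower's Algorithm

The main theorem of Donahue et al. assumes an *instantaneous* bound: with probability at least $1-KT^{-3}$, every pull after the first $E$ in its row has error at most $g$. Reliability includes this case.

**Proposition 6.1.** *If $g\le\gamma$, such a follower is $(E,\max\{g,K/T\})$-reliable.*

With their choices of $E$, $g$ and $\gamma$, Theorem 4.2 therefore recovers their bound.

Their theorem does not cover UCB (Auer et al., 2002), which they do not expect to satisfy the instantaneous bound. Nor does it cover followers that only have *anytime regret $\sqrt{Dn}$*. This means that, with probability at least $1-KT^{-3}$, the first $n$ errors in each row sum to at most $\sqrt{Dn}$ for every $n$. They handle such followers under an additional continuity condition on the utilities. The next result needs no such condition.

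**Theorem 6.2.** *Fix $\gamma$.*

*(a) If the follower runs UCB separately in each row, with radius $\sqrt{12\log T/n}$, then `CreditGreedy` with a suitable credit gives $\max(R_1,R_2)=O((N\log T)^{1/3}T^{2/3})$.*

*(b) If the follower has anytime regret $\sqrt{Dn}$ with $D\ge\log T$, then `CreditGreedy` with a suitable credit gives $\max(R_1,R_2)=O((KD)^{1/4}T^{3/4})$.*

*(c) For $K=M=2$ and $T\ge81$, there is a follower with anytime regret $O(\sqrt{n\log T})$ against which every leader has $R_1=\Omega(T^{3/4})$.*

Both results are proved in Appendix E.

## 7 Discussion

We determined the minimax regret against the tolerant benchmarks up to constants, and the tradeoff between the players up to logarithms. Neither improves under centralization. The cost of learning thus comes from misaligned utilities, provided that both algorithms can be designed.

That proviso matters. The exact rate uses a follower with a known exploration schedule, and the square-root guarantee uses a shared protocol. As in the original model, we do not ask whether the players would choose these algorithms strategically. It remains open which points in Corollary 5.2 survive such incentives, and whether the dependence on $K$ in Theorem 6.2(b) is optimal.

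# Appendix

## A Auxiliary notation and facts

**Benchmarks.** Let $d(a)=(\beta_2-w(a))_+$, so that the follower's loss is at most $d(a)+\Delta(a,b)$. The function $V$ is nonincreasing. For $0\le\epsilon\le\gamma$, the definitions give

$$\beta_1\le V(\epsilon)+\epsilon,\qquad\qquad a\in\mathcal A_\epsilon\ \Rightarrow\ d(a)\le\epsilon.\tag{1}$$

Let $(a^*,b^*)$, with $b^*\in\mathcal B_0(a^*)$, attain the max-min defining $V(0)$. Then $a^*\in\mathcal A_0$, so $v_i(a^*,b^*)\ge\beta_i$ for both players. In particular, all losses are at most $1$. We write $x=\gamma^2T/N$.

**Concentration.** If $\Xi(n)$ is a standard Gaussian random walk and $z,c,\lambda>0$, then

$$\mathbb P[\Xi(n)\ge z]\le e^{-z^2/(2n)},\qquad \mathbb P[\exists n:\Xi(n)\ge c+\lambda n]\le e^{-2\lambda c}.\tag{2}$$

The second bound is Ville's inequality for the martingale $\exp(2\lambda\Xi(n)-2\lambda^2n)$. As usual, noise sequences may be drawn in advance.

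**Information.** We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14 and 15). Let $P,P'$ be the laws of the transcript under instances $v,v'$, and let $n(a,b)$ count the plays of $(a,b)$. The divergence decomposition states that

$$\mathrm{KL}(P\|P')=\tfrac12\sum_{a,b}\mathbb E_P[n(a,b)]\sum_{i=1,2}\big(v_i(a,b)-v_i'(a,b)\big)^2.\tag{3}$$

It also holds for a stopped transcript, counting only plays whose rewards are revealed. For any event $G$, Pinsker's inequality gives $|P(G)-P'(G)|\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality gives $P(G)+P'(G^c)\ge\frac12e^{-\mathrm{KL}}$.

## B Proofs of regret lower bounds

### B.1 Proof of Theorem 3.1

**Notation.** Use Table 1, with $k=K-1$ risky rows and $m=M-1$ nonzero columns. Note that $km\ge N/4$. A play in a risky row is *tempting* if it uses column $0$, and is a *probe* otherwise. Put $s=m/(64\delta^2)$ and $q=ks/8$. The hypothesis implies $R_1\le\min\{q,\delta T\}/16$.

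Let $G$ be the event that there are at most $q$ probes and at least $T/2$ tempting plays.

**Instances with an open row.** Here $V(\epsilon)=\frac12+\delta$ for $\epsilon<\delta$, and $V(\epsilon)\ge\frac12$ always. Hence $\beta_1=\frac12+\delta$. The leader loses $0$ on a tempting play, $\delta$ on a safe play, and at least $\frac12$ on a probe.

The expected number of probes is therefore at most $q/8$, and that of non-tempting plays is at most $T/16$. By Markov's inequality, $G$ has probability at least $3/4$ on every such instance.

**Instances with all risky rows blocked.** For $\epsilon<\delta$, we have $\mathcal B_\epsilon(a)=\{\theta_a\}$ in each risky row, so $\mathcal A_\epsilon$ contains only the safe row. For $\epsilon\ge\delta$, every row has $w(a)+\epsilon\ge3\delta$. Hence $\beta_2=3\delta$. The follower's losses are nonnegative, and equal $2\delta$ on tempting plays.

Let $P$ be the law of the transcript when all risky rows are blocked, with independent uniform $\theta_a$. It suffices to show $P(G)\ge1/2$, since then $R_2\ge\frac12\cdot\frac T2\cdot2\delta$.

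**Change of measure.** Let $Q_a$ count the probes in row $a$ among the first $\lfloor q\rfloor$ probes overall. Some risky row $a$ has $\mathbb E_PQ_a\le q/k=s/8$, so $P(Q_a>s)\le1/8$. Fix this row. Let $P_a$ be the law when $a$ is open and the other risky rows are blocked as under $P$.

Stop the transcript at the first play that brings the total number of probes above $q$, or the number in row $a$ above $s$. Record that play but not its rewards. The stopped transcript determines the event $F=G\cup\{Q_a>s\}$:

- If there is no stop, the whole transcript is known.
- If the total exceeds $q$, then $G$ fails and $Q_a$ is known.
- In the remaining case, $Q_a>s$.

At most $s$ probes in row $a$ have their rewards revealed. By joint convexity of KL and (3), averaged over the $m$ values of $\theta_a$, the stopped laws satisfy

$$\mathrm{KL}(P_a\|P)\le\frac sm\cdot\frac{(2\delta)^2}{2}=\frac1{32}.$$

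Pinsker's inequality now yields

$$P(G)\ge P(F)-\tfrac18\ge P_a(F)-\tfrac14\ge P_a(G)-\tfrac14\ge\tfrac12.\qquad∎$$

### B.2 Proof of Theorem 3.2

Let $R=\max(R_1,R_2)$.

**First term of $\Psi$.** Theorem 3.1 with $\delta=\frac13(N/T)^{1/3}$ gives $R=\Omega(N^{1/3}T^{2/3})$.

**Second term of $\Psi$.** If $\gamma>1/4$, this term is at most $16N\log(1+T/N)=O(N^{1/3}T^{2/3})$. So assume $\gamma\le1/4$.

In the base instance, one safe row pays $(\frac12,1)$ everywhere. Every other row is risky, and pays $(0,2\gamma)$ in column $0$ and $(1,0)$ elsewhere. For $\epsilon\le\gamma$, risky rows have $\mathcal B_\epsilon(a)=\{0\}$ and lie outside $\mathcal A_\epsilon$. Thus $\beta_2=1$, and each risky play costs the follower at least $\frac12$. There are at most $2R$ risky plays in expectation, so some risky pair $(a,b)$ with $b\ne0$ is played at most $8R/N$ times in expectation.

In the alternative instance, this pair pays $(1,4\gamma)$. Now $\mathcal B_\epsilon(a)=\{b\}$ for $\epsilon\le\gamma$. Thus $\beta_1=1$, and each safe play costs the leader $\frac12$.

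Let $G$ be the event of at least $T/2$ risky plays. By Markov's inequality, $G$ has probability at most $4R/T$ in the base instance, and $G^c$ has probability at most $4R/T$ in the alternative. By (3), the divergence is at most $y:=64\gamma^2R/N$.

The Bretagnolle–Huber inequality gives $16R/T\ge e^{-y}$, that is, $ye^y\ge4x$. Hence $e^{2y}\ge1+ye^y\ge1+x$, and

$$R\ge\frac{N}{128\gamma^2}\log(1+x).$$

**Each player separately.** Let $\delta=\frac14\sqrt{N/T}$. Let $v_1=v_2$ equal $\delta$ at one uniformly random pair and $0$ elsewhere. For $\epsilon<\delta$, we have $V(\epsilon)=\delta$, and $\mathcal A_\epsilon$ contains only the special row. So $\beta_1=\beta_2=\delta$.

Compare with the all-zero instance using (3), Pinsker's inequality and Jensen's inequality. The expected number of plays of the special pair is at most $T/N+T\delta\sqrt{T/(2N)}\le T/2$. Both regrets are therefore at least $\delta T/2=\sqrt{NT}/8$. ∎

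## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Clean event.** Let $\mu_a(n)$ and $\Xi_a(n)$ be the sums of the leader's mean rewards and noises over the first $n$ pulls of $a$. Assume the event in Definition 2.1, and that $|\Xi_a(n)|\le C/2+\sigma n/8$ for all $a,n$. By (2), this fails with probability at most $3K/T$, which contributes $O(K)$ regret.

A row attaining $V(\sigma)$ has $\mu_a(n)\ge nV(\sigma)-C/2-\sigma n/8$, so its index is always at least $V(\sigma)-\sigma/4$. Now let $a$ be any row, pulled $n+1$ times in total. It had the largest index at its last pull, so

$$\mu_a(n)\ge n\big(V(\sigma)-3\sigma/8\big)-3C/2.\tag{4}$$

**Regret for the leader.** Summing (4) over rows and using (1) bounds the total loss by $\frac{11}8\sigma T+K(3C/2+1)$.

**Regret for the follower.** By accuracy, the errors sum to at most $\frac98\sigma T+KC/2$. Rows with $d(a)\le2\sigma$ contribute at most $2\sigma T$ to $\sum_td(a_t)$.

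For any other row, put $\epsilon=\min\{d(a)/2,\gamma\}\ge\sigma$. Then $a\notin\mathcal A_\epsilon$ by (1), and $d(a)\le2\epsilon/\gamma$. Every $b\in\mathcal B_\sigma(a)$ satisfies $0\le v_1(a,b)<V(\epsilon)-\epsilon\le V(\sigma)-\epsilon$. Hence

$$\mu_a(n)\le n(V(\sigma)-\epsilon)+C/2+\sigma n/8.$$

With (4), this gives $n\le4C/\epsilon$. The row contributes at most $1+8C/\gamma$, and we sum over rows. ∎

### C.2 Proof of Theorem 4.2

We may assume $x\ge1$ and $\rho<1$, since the claim is otherwise trivial. Then $\Psi^3\ge NT^2$ and $\Psi\ge N\gamma^{-2}\log2$. Multiplying these and using $M\ge2$ gives $\Psi^2\ge KT/\gamma$. Also, $C=\gamma\Psi/K$ satisfies $\gamma C\ge M\log(1+x)$. Therefore

$$\gamma C\ge1,\qquad KC/\gamma=\Psi,\qquad T/C\le\Psi,\qquad Te^{-\gamma C}\le T/x\le2\Psi.\tag{5}$$

**Notation.** Let $\Xi_{a,j}$ be the random walk formed by the leader's noise on the scored pulls in epoch $j$ of row $a$. Let $\Lambda$ be the minimum, over rounds, of the index of the row pulled. For $y\in(0,1]$, put

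$$\epsilon_y=\min(y,\gamma),\qquad \tau(y)=V(\epsilon_y)-\epsilon_y/2.$$

Both $\tau$ and $p$ are nonincreasing. Define $Y=\sup\{y\in(0,1]:\Lambda<\tau(y)\}$, with $\sup\emptyset=0$.

**Lemma C.1.** *The sum of $2^j$ over all epochs $(a,j)$ that receive a pull is at most $3K$.*

*Proof.* Suppose that row $a$ receives $n_a$ pulls, the last in epoch $J$. Then $n_a\ge(2^J-1)H$, so $\sum_{j\le J}2^j\le2n_a/H+1$. Sum over $a$ and use $H\ge T/K$. ∎

**Lemma C.2.** *We have $T\,\mathbb EY=O(\rho T+\Psi)$ and $T\,\mathbb E(\beta_1-\Lambda)_+=O(\rho T+\Psi)$.*

*Proof.* For $z\in(0,1)$, we have $\min\{1,\sum_{j\ge0}z^{2^j}\}\le2z$. So (2) gives, for any fixed row $a$ and any $\lambda>0$,

$$\mathbb P\big[\exists j,n:\ \Xi_{a,j}(n)+2^jC<-\lambda n\big]\le2e^{-2\lambda C}.\tag{6}$$

Fix $y$ and a row $a$ attaining $V(\epsilon_y)$. Suppose that $Z_{a,j}\le\epsilon_y$ for all $j$, and that the event in (6) does not occur for $\lambda=\epsilon_y/2$. Then the index of $a$ is always at least $\tau(y)$, so $\Lambda\ge\tau(y)$ and $Y\le y$. It follows that $\mathbb P[Y>y]\le2p(y)+2e^{-\epsilon_yC}$. Integrating over $y\in[\rho,1]$ gives

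$$\mathbb EY\le3\rho+2/C+2e^{-\gamma C}.$$

The first claim now follows from (5).

If $Y<1$, then every $y\in(Y,1]$ has $\Lambda\ge\tau(y)\ge\beta_1-\frac32y$ by (1). If $Y=1$, we use $\beta_1\le1$. In both cases,

$$(\beta_1-\Lambda)_+\le\tfrac32Y+(-\Lambda)_+.$$

Mean rewards are nonnegative, so (6) gives $\mathbb P[\Lambda<-\lambda]\le2e^{-2\lambda C}$. Thus $\mathbb E(-\Lambda)_+\le1/C$, and the second claim follows. ∎

By Lemma C.1, the waiting pulls cost each player at most $3KE$. It remains to treat the scored pulls.

**Regret for the leader.** Whether a pull is scored is determined before its reward is drawn. We may therefore use observed rewards in place of means.

Consider an epoch $(a,j)$ with $n\ge1$ scored pulls. At the last of them, the index of $a$ was at least $\Lambda$. So the observed rewards of these pulls fall short of $n\beta_1$ by at most

$$(n-1)(\beta_1-\Lambda)_++2^jC+1+|\xi_{a,j}|,$$

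where $\xi_{a,j}$ is the noise on the last one. There are at most $3K$ such noise terms, and they come from distinct rounds. By Cauchy–Schwarz, $\mathbb E\sum|\xi_{a,j}|\le\sqrt{3KT}$. The scored pulls thus contribute at most

$$T\,\mathbb E(\beta_1-\Lambda)_++3K(C+1)+\sqrt{3KT}=O(\rho T+\Psi).$$

**Regret for the follower.** Reliability gives

$$\mathbb E(Z_{a,j}-\rho)_+=\int_\rho^1\mathbb P[Z_{a,j}>y]\,dy\le4^{-j}\rho.$$

Since $KH\le2T$, the expected sum of errors on scored pulls is at most $\rho T+\sum_{a,j}2^jH\cdot4^{-j}\rho\le5\rho T$.

We next bound the sum of $d(a_t)$ over scored pulls. Rows with $d(a)\le4\rho+2/C$ contribute $O(\rho T+\Psi)$. For any other row $a$, put $y=d(a)/2$ and $\epsilon=\epsilon_y$. By (1) and (5),

$$a\notin\mathcal A_\epsilon,\qquad y\ge2\rho,\qquad \epsilon C\ge1,\qquad d(a)\le2\epsilon/\gamma.$$

Consider a scored pull of $a$ in epoch $j$, preceded by $n$ scored pulls in that epoch. Assign it to the first case that applies.

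1. *$\Lambda<\tau(y)$.* Then $d(a)\le2Y$. Over all rows, these pulls contribute at most $2T\,\mathbb EY$ in expectation.

2. *$Z_{a,j}>\epsilon$.* The expected contribution of row $a$ is at most $\sum_j2y\cdot2^jH\cdot4^{-j}p(y)=4Hy\,p(y)$. Monotonicity gives $y\,p(y)\le2\int_{y/2}^yp\le2\rho$. All rows together contribute at most $16\rho T$.

3. *$n<2^{j+2}C/\epsilon$.* The epoch has at most $5\cdot2^jC/\epsilon$ such pulls, each contributing at most $2\epsilon/\gamma$. By Lemma C.1, the total is at most $30KC/\gamma$.

4. *Otherwise.* The index of $a$ is at least $V(\epsilon)-\epsilon/2$. The $n$ earlier scored pulls all have mean below $V(\epsilon)-\epsilon$, because $a\notin\mathcal A_\epsilon$ and $Z_{a,j}\le\epsilon$. Hence $\Xi_{a,j}(n)\ge\epsilon n/2-2^jC\ge\epsilon n/4$. By (2), the expected number of such pulls of $a$ is at most
$$\sum_j\sum_{n\ge2^{j+2}C/\epsilon}e^{-\epsilon^2n/32}\le\frac{33}{\epsilon^2}\sum_je^{-2^j/8}=O(C/\epsilon).$$
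All rows together contribute $O(KC/\gamma)$.

By (5) and Lemma C.2, the four cases sum to $O(\rho T+\Psi)$. ∎

### C.3 Proof of Proposition 4.3

**Lemma C.3.** *For every $\epsilon>0$, the output of `Halve`$(u)$ has error above $\epsilon$ with probability at most $3z$, where $z=e^{-u\epsilon^2/16}$.*

*Proof.* Condition on the columns present at step $m$, and fix a best one among them. Call a column *bad* if its mean is lower by more than $\epsilon/(2m^2)$. A given bad column matches or beats the fixed column's average with probability at most $\exp(-um^5\epsilon^2/(16m^4))=z^m$.

If only bad columns survive the step, then at least half of the columns are bad and have done so. By Markov's inequality, this has probability at most $2z^m$. Since $\sum_m\epsilon/(2m^2)<\epsilon$, the failure probability is at most $\min\{1,2z/(1-z)\}\le3z$. ∎

Since $\Psi\ge N$, we have $KE=O(Nu)=O(\Psi)$. Put $\rho=\Psi/T$, and assume $\rho<1$. The two terms of $\Psi$ give $u\ge64/\rho^2$ and $u\ge64\gamma^{-2}\log(1+x)$. As $x\ge1$, every $y\ge\rho$ satisfies

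$$z_y:=e^{-u\min(y,\gamma)^2/16}\le\max\{e^{-4y/\rho},(1+x)^{-4}\}\le\tfrac1{16}.$$

Draw the follower's samples for each epoch in advance, so that the outputs of `Halve` do not depend on the leader. Lemma C.3 gives

$$p(y)\le\sup_j3\cdot4^jz_y^{2^j}\le\sup_j3z_y(4z_y)^j=3z_y.$$

Finally, $\rho\ge\log(1+x)/x\ge1/(2x)$, so $(1+x)^{-4}\le1/(8x)\le\rho/4$. Hence $\int_\rho^1p\le3(e^{-4}\rho/4+\rho/4)\le\rho$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Clean event.** Assume that, for each player and each interval $I$ of rounds, the noise over $I$ sums to at most $\sqrt{8|I|\log T}$ in absolute value. By (2), this fails with probability at most $4T^{-2}$, which contributes $O(1)$ regret.

On this event, every slot average at level $\ell$ is within $\epsilon_\ell$ of its mean. The average observed for a message bit is within $2\epsilon_h$ of the recorded average for the intended slot. All bits are therefore decoded correctly, and the players stay synchronized.

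**Lemma D.1.** *After the sweep in any phase $\ell$ of Stage 1:*

*(a) the active columns of each active row $a$ include $\mathcal B_0(a)$ and lie in $\mathcal B_{8\epsilon_\ell}(a)$;*

*(b) the pair $(a^*,b^*)$ occupies an acceptable slot;*

*(c) $\hat V\ge V(8\epsilon_\ell)-\epsilon_\ell$.*

*Proof.* Part (a) is trivial for $\ell=1$. Step 4 retains every best response, and retains only columns with error at most $4\epsilon_\ell=8\epsilon_{\ell+1}$. This proves (a) by induction.

Let $V_\ell$ be the maximum over active rows of the minimum of $v_1$ over active columns. Then $|\hat V-V_\ell|\le\epsilon_\ell$, and $V_\ell\le V(0)$ by (a). If $a^*$ is active, a slot holding $(a^*,b^*)$ has $\hat v_1\ge V(0)-\epsilon_\ell\ge\hat V-2\epsilon_\ell$. This proves (b) by induction.

For (c), consider a row dropped in phase $k$. All its active columns have $v_1<\hat V-\epsilon_k\le V_k$. So a row attaining $V_k$ is kept, and $V_k$ is nondecreasing in $k$. A row dropped before phase $\ell$ thus has a best response with $v_1<V_\ell$. A row active in phase $\ell$ has, by (a), a column in $\mathcal B_{8\epsilon_\ell}(a)$ with $v_1\le V_\ell$. Hence $V(8\epsilon_\ell)\le V_\ell\le\hat V+\epsilon_\ell$. ∎

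**Lemma D.2.** *In any phase $\ell$ of Stage 1 with $8\epsilon_\ell\le\gamma$:*

*(i) every pair in an acceptable slot has leader loss at most $12\epsilon_\ell$;*

*(ii) every swept pair in a kept row has follower loss at most $16\epsilon_\ell$;*

*(iii) if there is no channel, every swept pair in a kept row has leader loss at most $16\epsilon_\ell$.*

*Proof.* A pair in an acceptable slot has $v_1\ge\hat V-3\epsilon_\ell\ge V(8\epsilon_\ell)-4\epsilon_\ell$. With (1), this gives (i).

That pair's column lies in $\mathcal B_{8\epsilon_\ell}(a)$, so its row lies in $\mathcal A_{8\epsilon_\ell}$. Thus $d(a)\le8\epsilon_\ell$ for every kept row, and (ii) follows from Lemma D.1(a).

Without a channel, every slot of a kept row has $\hat v_1\ge\hat V-6\epsilon_\ell$. Part (iii) then follows in the same way as (i). ∎

**Accounting.** There are $O(\log T)$ phases. Each announcement can be given a fixed length $O(N)$, so announcements cost $\tilde O(N)$ in total. We ignore them from now on. Since $\min(T,Nn_\ell)\le\sqrt{TNn_\ell}$,

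$$\text{any }\tilde O(Nn_\ell)\text{ rounds with loss }O(\epsilon_\ell)\text{ each cost }\tilde O(\sqrt{NT})\text{ in total.}\tag{7}$$

Three bounds hold for either value of $i$.

- *The follower in Stage 1.* Phases with $16\epsilon_\ell>\gamma$ last $\tilde O(N/\gamma^2)$ rounds in total. In any other phase, the loss is at most $32\epsilon_\ell$, by (ii) for phase $\ell-1$. By (7), the total is $\tilde O(N/\gamma^2+\sqrt{NT})$.
- *The leader through phase $\ell_0$.* These phases last $\tilde O(N/\eta^2)$ rounds.
- *Player $i$ in the sweeps of Stage 2.* In phase $h+1$, the loss is $O(\epsilon_{h+1})$ by (i) or (ii). An active pair maximizing $v_i$ is never removed, and its value is at least $v_i(a^*,b^*)\ge\beta_i$ by Lemma D.1(b). So the survivors of any phase $\ell>h$ have loss at most $4\epsilon_\ell$. By (7), the total is $\tilde O(\sqrt{NT})$.

**Part (a): $i=2$.** The follower's messages take $\tilde O(Kn_h)$ rounds. Each has follower loss at most $16\epsilon_h$ by (ii). Applying (7) gives $R_2=\tilde O(\sqrt{NT}+N/\gamma^2)$.

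For the leader, every pair swept after phase $\ell_0$ has loss at most $2\eta$. In Stage 1 this follows from (iii), because the previous phase found no channel. In Stage 2 it follows from (i) for phase $h$.

If $h>\ell_0$, the same bound covers the messages, since their pairs were swept in phase $h$. If $h=\ell_0$, the messages take only $\tilde O(K/\eta^2)$ rounds. Thus $R_1=\tilde O(N/\eta^2+\eta T)$, and the stated choice of $\eta$ proves (a).

**Part (b): $i=1$.** Here Stage 1 ends at phase $\ell_0$, and the follower sends no messages. So $R_1=\tilde O(N/\eta^2+\sqrt{NT})$. By (ii), every pair swept in Stage 2 has follower loss at most $2\eta$. So $R_2=\tilde O(N/\gamma^2+\sqrt{NT}+\eta T)$. The stated choice of $\eta$ proves (b). ∎

### D.2 Proof of Corollary 5.2

For sufficiency, use Theorem 5.1(a) if $r_1\ge N^{1/3}T^{2/3}$. Otherwise use Theorem 5.1(b) with $r=r_1$.

For necessity, Theorem 3.2 gives $R_1,R_2\ge\sqrt{NT}/8\ge N/8$. Suppose that $R_1\le2^{-8}N^{1/3}T^{2/3}$, and put $\delta=\sqrt{2^{-15}N/R_1}$. Then $\delta\le1/3$. Also $R_1\le\delta T/16$, because $R_1^3\le2^{-23}NT^2$. Theorem 3.1 gives $R_2\ge\delta T/2$, that is, $R_1R_2^2\ge2^{-17}NT^2$. ∎

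## E Proofs for Section 6

### E.1 Proof of Proposition 6.1

Every scored pull comes after the first $E$ pulls of its row. Epoch $j$ can receive a pull only if $(2^j-1)H<T$, which forces $2^j\le K$. Hence $p(y)\le K^2\cdot KT^{-3}\le K/T$ for every $y\ge g$. ∎

### E.2 Proof of Theorem 6.2

**Clean event.** Put $c(n)=\sqrt{12\log T/n}$. The UCB index of a column with $n$ samples in the current row is its average plus $c(n)$, or $+\infty$ if $n=0$. In parts (a) and (c), we use the event that every such average is within $c(n)$ of its mean. By (2), it fails with probability at most $2NT^{-5}\le KT^{-3}$.

**Part (a).** Let $\sigma=(N\log T/T)^{1/3}$. If $\sigma>\gamma$, the claim is trivial for fixed $\gamma$. Otherwise, on the clean event, a column with error above $\sigma$ is played again only while $2c(n)>\sigma$. Each row therefore has at most $49M\sigma^{-2}\log T$ such plays. The follower is $(\sigma,C)$-accurate with $C=98M\sigma^{-2}\log T$, and Theorem 4.1 applies.

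**Part (b).** Let $\sigma=(KD/T)^{1/4}$, where again we may assume $\sigma\le\gamma$. When the anytime bound holds, the number of errors above $\sigma$ among the first $n$ pulls of a row is at most

$$\sqrt{Dn}/\sigma\le\sigma n/8+2D/\sigma^3.$$

Apply Theorem 4.1 with $C=8D/\sigma^3$.

**Part (c).** Let $k=\lfloor T^{1/4}\rfloor\ge3$ and $\delta=1/k$. Name the columns $0$ and $1$. The follower runs UCB in each row, breaking ties toward column $1$, with one change. On every $k$th pull of the row, it adds $2c(n_1)+\delta$ to the index of column $1$, where $n_b$ is the current sample count of column $b$.

We first check the anytime bound, on an arbitrary instance. On the clean event, a chosen column $b$ with $n_b\ge1$ has error at most $4c(n_b)$, plus $\delta$ on modified pulls. The first $n$ errors in a row thus sum to $O(\sqrt{n\log T})+n/k^2$. This is $O(\sqrt{n\log T})$, since $n/k^2\le4n/\sqrt T\le4\sqrt n$.

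Now take Table 1 with its single risky row open, and assume the clean event. On a modified pull of that row with $n_1\le n_0$, column $1$ has index at least $\delta+2c(n_1)$, while column $0$ has index at most $\delta+2c(n_0)$. So column $1$ is played. If instead $n_1>n_0$ just before pull $jk$, then already $n_1\ge jk/2\ge j$. By induction, the first $n$ pulls of the risky row include at least $\lfloor\delta n\rfloor$ plays of column $1$.

If the risky row is pulled $n$ times in total, the leader's total loss is at least

$$\delta(T-n)+\tfrac12\lfloor\delta n\rfloor\ge\tfrac12(\delta T-1).$$

The leader's losses are nonnegative on this instance, even outside the clean event. Hence $R_1=\Omega(T^{3/4})$. ∎
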